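\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\Neg}{\mathrm{Neg}}
\newcommand{\scan}{\mathrm{sc}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hfill$\Box$\medskip}
\begin{document}
\begin{center}
{\LARGE\bf On the Number of Projections Needed\\[2mm]
to Find the Channel Capacity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The projection algorithm of Nakagawa, Watabe and Sabu finds the capacity of a channel with $m$ rows in general position by fewer than $m$ projections, provided that every step shows at most one negative barycentric component. We prove that no linear bound is possible when two negative components are allowed. We consider deterministic algorithms that must find the exact support of the optimal input, and that learn from a projection only the signs of the components, the order of the negative ones, and whether the projection is optimal. For fixed $k\geq2$, on channels with at most $k$ negative components at every step, such an algorithm needs $\Omega(m^{2-1/k})$ projections, while $O(m^k)$ suffice. These examples have exponentially many outputs. If $k$ is not restricted, $\Omega(m^2/\log m)$ projections are needed already for channels with $m^2$ outputs.
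\end{abstract}

\section{Introduction}
Once we know which input symbols of a discrete memoryless channel have positive probability at the optimum, the capacity achieving output distribution is the point at equal divergence from the corresponding rows. Nakagawa, Watabe and Sabu \cite{nws} search for these symbols by computing the equidistant point of all $m$ rows, removing a row with a negative barycentric component, and projecting onto the rows that remain. They prove that this is correct when the negative component is unique at every step, which is their situation 1, and they settle $m\leq4$ by a classification of signs. For other channels they propose to remove the most negative component. This heuristic uses at most $m-2$ projections but can fail, and a correct algorithm for every $m$ is the first of their open problems.

In this paper, we ask how much of this linear cost a correct algorithm can keep. We allow any deterministic search that is guided by the signs of the barycentric components, the order of the negative ones, and a yes-or-no test of optimality. It may project onto any set of rows, so it may backtrack, restart and put rows back. We call a channel {\it $k$-negative} if at most $k$ components are negative at every step, whichever negative components are removed. Situation 1 is the case $k=1$.

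First, we show that $O(m^k)$ projections solve every $k$-negative channel (Theorem \ref{th:upper}). Then, we construct tables of signs that are hard to search, and show that they are the tables of actual channels (Theorem \ref{th:real}). Finally, we obtain our main result (Theorem \ref{th:main}). For even $m$, every correct search of the above kind needs
\begin{itemize}
\item $\Omega(m^{2-1/k})$ projections on $k$-negative channels with exponentially many outputs, for each fixed $k\geq2$, and
\item $\Omega(m^2/\log m)$ projections on channels with $m^2$ outputs.
\end{itemize}
Thus, for these searches, $k=1$ is the only value with linear cost.

\subsection{Related Works}
Exact methods for the capacity go back to Muroga \cite{mur}, and iterative approximation to Arimoto \cite{ari} and Blahut. Our bounds concern exact methods only.

The signs of the barycentric components orient the cube of all subsets of rows. Such orientations are studied as unique sink orientations \cite{sw}. Schurr and Szab\'o \cite{ss} proved that finding the sink takes $\Omega(m^2/\log m)$ deterministic queries. Batziou et al.\ \cite{bfhs} raised this to $\Omega(m^3/\log m)$, and Balig\'acs, Disser and Mosis \cite{bdm} proved $m^{\Omega(\log m)}$ even for randomized algorithms. These hard orientations are abstract. They are not known to come from channels, and the number of negative components is not bounded. For restricted classes, Weber and Widmer \cite{ww} give a logarithmic bound for certain orientations of linear complementarity problems, and Borzechowski and Weber \cite{bw} give a linear bound for those of P-matroids. A query in all these works is incomparable with ours: it also shows which removed rows violate optimality, but it does not show the order of the negative components.

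Several of our tools are borrowed. Recursively combed orientations and adversaries that work in stages appear in \cite{ss}. Lemma \ref{lem:choice} combines the potential of Erd\H{o}s and Selfridge \cite{es} with the deletion argument for independent sets in hypergraphs \cite{spe}. The inequalities of Lemma \ref{lem:data} are of Afriat's type \cite{afr}. The algorithm of section \ref{sec:upper} uses the bases and violators of \cite{gmrs}, and Lemma \ref{lem:channel} starts from the quadratic approximation of very noisy channels \cite{gal}.

\subsection{Channel matrix and equidistant points}
Throughout, a channel is an $m\times n$ stochastic matrix $\Phi$ with positive entries whose rows $P^1,\dots,P^m$ are in general position, i.e., affinely independent. Put $[m]=\{1,\dots,m\}$. On the compact convex set $\{\lambda\in\mathbb R^m\mid\sum_i\lambda_i=1,\ \lambda\Phi\geq0\}$, the function
\[
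I(\lambda)=H(\lambda\Phi)-\sum_i\lambda_iH(P^i)
\]
is strictly concave, where $H$ is the entropy in nats. Its maximum over $\lambda\geq0$ is the capacity. Denote by $S^\ast$ the support of the maximizer and by $Q^\ast$ its output distribution.

For non-empty $S\subset[m]$, let $\lambda^S$ maximize $I$ among the vectors that vanish outside $S$, and put $Q^S=\lambda^S\Phi$. We have $Q^S>0$, since otherwise the derivative of $I$ toward a row in $S$ would be $+\infty$. Define
\[
\gamma^S_i=D(P^i\|Q^S)-I(\lambda^S),\quad i\in[m].
\]
By Lagrange's condition, $\gamma^S_i=0$ for $i\in S$. Hence $Q^S$ is the equidistant point of the rows in $S$, and $\lambda^S$ is its barycentric coordinate. It is also the projection of $Q^{[m]}$ onto the affine subspace of these rows \cite{nws}. Expanding the divergences gives
\begin{align}\label{eq:id}
I(\lambda)=I(\lambda^S)+\sum_{i\notin S}\lambda_i\gamma^S_i-D(\lambda\Phi\|Q^S).
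\end{align}
By the Kuhn-Tucker condition \cite{gal}, $Q^S=Q^\ast$ if and only if $\lambda^S\geq0$ and $\gamma^S\leq0$.

\begin{lemma}\label{lem:sign}
For $j\notin S$, the numbers $\gamma^S_j$ and $\lambda_j^{S\cup\{j\}}$ have the same sign.
\end{lemma}
\pf If one of them is zero, then $\lambda^{S\cup\{j\}}=\lambda^S$ and both are zero. Otherwise $I(\lambda^{S\cup\{j\}})>I(\lambda^S)$, so their product is positive by (\ref{eq:id}).\epf

\subsection{Projection search}
A {\it projection search} is a deterministic algorithm that is given $m$ and $n$, asks non-empty sets $S\subset[m]$ one after another, and outputs $S^\ast$. The answer to $S$ consists of the signs of all $\lambda^S_i$, the order by size of the negative ones, and whether $Q^S=Q^\ast$. As in \cite{nws}, each set counts as one projection, and other computation is free.

The procedures of \cite{nws} for situation 1 and for $m\leq4$ use only this information, and so does the removal of the most negative component. By Lemma \ref{lem:sign}, testing the Kuhn-Tucker inequality of one specified row costs one projection.

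Put $\Neg(S)=\{i\mid\lambda^S_i<0\}$. The set $[m]$ is {\it reachable}, and so is $S\setminus\{i\}$ whenever $S$ is reachable and $i\in\Neg(S)$. The channel is {\it $k$-negative} if $|\Neg(S)|\leq k$ for all reachable $S$.

\section{Search for $Q^\ast$ with at most $k$ negative components}\label{sec:upper}
We say that $S$ {\it covers} $K\subset[m]$ if $[m]\setminus S\subset K$ and $K\cap\Neg(S)=\emptyset$. A set is {\it covered} if some set asked so far covers it. Consider the following search.
\begin{enumerate}
\item If an asked set $S$ covers $[m]$, output the support of $\lambda^S$.
\item Otherwise start from $K=[m]$, and remove elements one at a time as long as this is possible with $K$ remaining uncovered.
\item Ask $[m]\setminus K$ and return to step 1.
\end{enumerate}

\begin{lemma}\label{lem:basis}
Every set $T$ asked by this search is non-empty and satisfies $\gamma^T_i<0$ for all $i\notin T$.
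\end{lemma}
\pf Let $\mu(K)$ maximize $I$ subject to $\lambda_i\geq0$ for $i\in K$. Assume the lemma for the earlier sets $S$. Then (\ref{eq:id}) gives $\mu(K')=\lambda^S$ whenever $S$ covers $K'$.

Let $K$ be the result of step 2, and let $i\in K$. Some earlier $S$ covers $K\setminus\{i\}$ but not $K$, so $\mu(K\setminus\{i\})_i=\lambda^S_i<0$. If $\mu(K)_i$ were positive, $\mu(K)$ would be a local, hence the global, maximizer for $K\setminus\{i\}$, a contradiction. Thus $\mu(K)$ vanishes on $K$. Therefore $T=[m]\setminus K$ is non-empty and $\mu(K)=\lambda^T$, and optimality gives $\gamma^T\leq0$. If $\gamma^T_i=0$ for some $i\in K$, then $\mu(K\setminus\{i\})=\lambda^T$ by (\ref{eq:id}), again a contradiction.\epf

\begin{theorem}\label{th:upper}
The search is correct for every channel. On a $k$-negative channel it uses at most $\sum_{j=0}^k\binom mj$ projections.
\end{theorem}
\pf Each asked set covers a set that was uncovered, so no set is asked twice. The output is correct by Lemma \ref{lem:basis} and the Kuhn-Tucker condition.

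Let $T$ be asked and $S\supsetneq T$. By Lemma \ref{lem:basis}, $\lambda^S\neq\lambda^T$, so $I(\lambda^S)>I(\lambda^T)$. Then (\ref{eq:id}) gives $\sum_{i\in S\setminus T}\lambda^S_i\gamma^T_i>0$, and $\Neg(S)$ meets $S\setminus T$. Hence $T$ is reachable, and $|\Neg(T)|\leq k$. Finally, $\Neg(T)$ determines $\lambda^T=\mu([m]\setminus\Neg(T))$, which determines $T=\{i\mid\gamma^T_i=0\}$.\epf

\section{Tables of signs}
We now leave channels aside. Let $J=\{1,\dots,N\}$ with $N\geq2$. A {\it table} on a family of subsets of $J$ assigns to each member $S$ a set $\Neg(S)\subset S$. The elements of $\Neg(S)$ are called negative in $S$, and the other elements of $S$ positive.

\subsection{Combed tables}
A {\it splitter} of a family is an index that lies in some but not all members, and has the same sign in all members that contain it. A table is {\it combed} if every subfamily with at least two members has a splitter.

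\begin{lemma}\label{lem:ext}
A combed table on a non-empty family $\mathcal F$ extends to a combed table on $\mathcal F\cup\{S\}$ with $\Neg(S)=\Neg(S')\cap S$ for some $S'\in\mathcal F$.
\end{lemma}
\pf Two distinct sets always have a splitter, which settles $|\mathcal F|=1$. Otherwise take a splitter $a$ of $\mathcal F$. Let $\mathcal F'$ consist of the members that agree with $S$ on containing $a$, and extend the table from $\mathcal F'$ by induction. If $a\in S$, it has the same sign in $S$ as in $S'$. So every subfamily lies in $\mathcal F$, lies in $\mathcal F'\cup\{S\}$, or has the splitter $a$.\epf

\begin{lemma}\label{lem:data}
For a combed table, there are $u^S,g^S\in\mathbb R^N$ and $F_S\in\mathbb R$ such that $u^S$ has the signs of the table on $S$ and vanishes outside $S$, $g^S$ vanishes on $S$, and
\begin{align}\label{eq:afr}
F_T-F_S-g^S\cdot u^T>0\quad\mbox{for all members }T\neq S.
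\end{align}
\end{lemma}
\pf The case of one member is trivial. Otherwise take a splitter $a$. Choose data by induction for the family $\mathcal F_1$ of members containing $a$ and for the family $\mathcal F_0$ of the others. Adding a large constant to all $F_T$, $T\in\mathcal F_0$, gives (\ref{eq:afr}) for $S\in\mathcal F_1$, $T\in\mathcal F_0$. Then, for $S\in\mathcal F_0$, give $g^S_a$ a large absolute value and the sign opposite to that of $a$. This gives (\ref{eq:afr}) for $T\in\mathcal F_1$ and changes no other inequality.\epf

\subsection{Admissible tables}
Given distinct $y_1,\dots,y_L\in J$, put $Y_\ell=\{y_1,\dots,y_\ell\}$, $Y=Y_L$ and $X=J\setminus Y$. For $S\subset J$, let $\ell(S)$ be the largest $\ell$ with $Y_\ell\subset S$. For non-empty $S\subset Y$, let $\last(S)$ be the $y_s\in S$ with the largest $s$. A combed table on all subsets of $J$ is {\it admissible} for $y_1,\dots,y_L$ if it satisfies the following.
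\begin{itemize}
\item[(A1)] If $S\cap X\neq\emptyset$, then $\min(S\cap X)$ is negative in $S$.
\item[(A2)] If $S\subset Y$, then the elements of $Y_{\ell(S)}$ are positive in $S$, and $\last(S)$ is negative unless $S=Y_{\ell(S)}$.
\end{itemize}
The set $Y$ will play the role of the optimal support.

\section{Construction of tables that are hard to search}\label{sec:adv}
Fix $k\geq2$ and put
\[
R=\lfloor N^{1-1/k}/8\rfloor,\qquad B=\lfloor N/(4k)\rfloor.
\]
We assume $R\geq2$. We describe an adversary that chooses the next $y_s$ after every $B$ questions. To a question with many undecided elements, it shows $k$ of them as negative and promises that one of these will end in $X$. A question with few undecided elements excludes only those as candidates for the next $y_s$.

\subsection{State of the adversary}
In stage $t=0,1,\dots$, the elements $y_1,\dots,y_t$ have been chosen, and $\ell(S)$ and $\last(S)$ refer to this sequence. Put $U=J\setminus Y_t$. The adversary keeps a family of $k$-element sets, called {\it edges}, each of which meets $U$. At first there are no edges.

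A set $S$ is {\it closed} if it contains $e\cap U$ for some edge $e$, and {\it open} otherwise. For closed $S$, the {\it scan} $\scan(S)$ is the shortest initial segment of $S\cap U$, in the order of $J$, that is closed. For open $S$, put $\scan(S)=S\cap U$. A scan is empty only if $S\subset Y_t$. We maintain the following conditions for the answered sets.
\begin{itemize}
\item[(a)] Their table is combed, and $|\Neg(S)|\leq k$.
\item[(b)] $\scan(S)\subset\Neg(S)$.
\item[(c)] If $S$ is open, the elements of $Y_{\ell(S)}$ are positive in $S$.
\item[(d)] If $S\subset Y_t$ and $S\neq Y_{\ell(S)}$, then $\last(S)$ is negative in $S$.
\end{itemize}
The {\it type} of $S$ consists of $\scan(S)$, together with $\ell(S)$ if $S$ is open, and also $\last(S)$ if $\emptyset\neq S\subset Y_t$.

\begin{lemma}\label{lem:type}
If a family satisfies (b), (c), (d) and contains two different types, it has a splitter.
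\end{lemma}
\pf (I) Suppose the scans are not all equal. Let $a$ be the least element of $U$ that lies in some but not all members. The members have the same elements of $U$ below $a$. This common segment is open, since otherwise all scans would agree. Hence $a$ lies in the scan of every member containing it, and is negative there by (b).

(II) Suppose the scans are equal. Since the types differ, all members are open. If the values $\ell(S)$ differ and $\ell$ is the least, then $y_{\ell+1}$ is a splitter by (c).

(III) In the remaining case, all members lie in $Y_t$ and have the same $\ell(S)=\ell$. The latest $y_s$ that occurs in a member is outside $Y_\ell$ and is not in all members. It is a splitter by (d).\epf

\subsection{Answer to a question}
Let $S$ be a new question. If $|\scan(S)|\geq k$, we first add the set of the $k$ least elements of $S\cap U$ as an edge. This can only close sets and shorten scans, so (a)--(d) are preserved. Now $|\scan(S)|\leq k$, and $|S\cap U|<k$ if $S$ is open.

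Let $\mathcal F$ be the family of answered sets with the same type as $S$. If $\mathcal F\neq\emptyset$, define $\Neg(S)$ by Lemma \ref{lem:ext}. If $\mathcal F=\emptyset$, let $\Neg(S)$ consist of just the elements required by (b) and (d). In both cases $S$ satisfies (b), (c), (d) and $|\Neg(S)|\leq k$. A subfamily of one type has a splitter by Lemma \ref{lem:ext} or by (a), and any other subfamily has one by Lemma \ref{lem:type}. So the table stays combed.

\subsection{End of a stage}
A stage contains at most $B$ questions. At its end, call $y\in U$ a {\it candidate} if
\begin{itemize}
\item[(i)] no edge has $e\cap U=\{y\}$, and
\item[(ii)] $y$ lies in no open set that was answered in this stage.
\end{itemize}
We choose a candidate as $y_{t+1}$. By (i), every edge still meets $U$.

\begin{lemma}\label{lem:stage}
After this choice, (a)--(d) still hold, and no open answered set contains $Y_{t+1}$.
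\end{lemma}
\pf The table is unchanged. Closed sets stay closed, and each new scan is contained in the old one. This gives (a) and (b). An open set that was answered in stage $s\leq t$ was open at the end of that stage, so it misses $y_{s+1}$ by (ii). Hence it does not contain $Y_{t+1}$, its $\ell(S)$ is unchanged, and (c) holds. In (d), the only new case is $\last(S)=y_{t+1}$. Then the old scan was $\{y_{t+1}\}$, which is negative by (b).\epf

\begin{lemma}\label{lem:choice}
The choices can be made so that a candidate exists at the end of each of the stages $0,\dots,R-1$.
\end{lemma}
\pf Put $a_t=8(R-t)/N\leq N^{-1/k}$. In stage $t$, consider
\[
\Psi=\sum_e a_t^{\,|e\cap U|-1},\qquad\mbox{with }0^0=1.
\]
At most $RB$ edges are added, and each raises $\Psi$ by at most $N^{-(1-1/k)}$. So $\Psi\leq B/8\leq N/4$ as long as no choice of a candidate raises $\Psi$. In that case (i) excludes at most $N/4$ elements, and (ii) excludes at most $kB\leq N/4$. Since $|U|\geq N-R$, at least $N/4$ candidates remain.

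Take a uniformly random candidate. An edge with $|e\cap U|=1$ keeps its weight $1$. An edge with $j=|e\cap U|\geq2$ contains the candidate with probability at most $4j/N\leq8(j-1)/N$. Its expected new weight is therefore at most
\[
a_{t+1}^{\,j-1}+\frac{8(j-1)}N\,a_{t+1}^{\,j-2}\leq\Big(a_{t+1}+\frac8N\Big)^{j-1}=a_t^{\,j-1}.
\]
Hence some candidate does not raise $\Psi$.\epf

\begin{lemma}\label{lem:adv}
Any $(R-1)B$ adaptive questions can be answered consistently with two admissible tables whose sets $Y$ are different. Both tables have $|\Neg(S)|\leq k$ for all $S$, and neither set $Y$ is among the questions.
\end{lemma}
\pf Answer the questions in the stages $0,\dots,R-2$, which determines $y_1,\dots,y_{R-1}$. For the first table, apply the answering rule to all remaining subsets of $J$ without choosing another element. For the second table, first choose $y_R$ and then do the same. In both cases $X=U$, so (b) gives (A1), and (c), (d) give (A2). The set $Y$ is open, so it was not asked, by Lemma \ref{lem:stage}.\epf

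\section{Realization of admissible tables by channels}
We realize a table first by a quadratic function on a polyhedron, then by points in the Euclidean space, and finally by a channel. The inequalities of the polyhedron become rare output symbols. They constrain $\lambda^S$ only when it has negative components.

\subsection{Quadratic function on a polyhedron}
Put $\eta=1/(2N)$. Let $M$ be the positive definite $N\times N$ matrix with diagonal entries $1$ and all other entries $-\eta$. It is important that $M$ does not depend on the table.

\begin{lemma}\label{lem:poly}
For an admissible table, there are a function $q(x)=\frac12x\cdot Mx-b\cdot x$ and points $x^S\in\mathbb R^N$, $S\subset J$, with the following properties. The point $x^S$ has the signs of the table on $S$ and vanishes outside $S$. If $S$ is one of $Y_0,\dots,Y_L$, then $\nabla q(x^S)$ vanishes on $S$. For every other $S$, there is $p^S\geq0$ that agrees with $\nabla q(x^S)$ on $S$ and satisfies
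\begin{align}\label{eq:sep}
p^S\cdot x^T>p^S\cdot x^S\quad\mbox{for all }T\neq S.
\end{align}
\end{lemma}
\pf (I) {\it The function.} Put $\theta=\eta5^{-N}/2$. Let $\xi$ have the component $\theta^s$ at $y_s$ and vanish on $X$. Choose $b$ so that
\[
\nabla q(x)=M(x-\xi)+\mathbf 1_X,
\]
where $\mathbf 1_X$ is the indicator vector of $X$. Let $\xi^\ell$ minimize $q$ among the vectors supported on $Y_\ell$, and put $x^{Y_\ell}=\xi^\ell$. With $r=\sum_{s=\ell+1}^L\theta^s$, the component of $\xi^\ell$ at $y_s$, $s\leq\ell$, is
\[
\theta^s-\frac{\eta r}{1-\eta(\ell-1)}>0.
\]
Since $\xi^\ell\leq\xi$, the component of $\nabla q(\xi^\ell)$ at $y_s$, $s\geq\ell+2$, is at least $\eta\theta^{\ell+1}-\theta^{\ell+2}>0$.

(II) {\it One point for each class.} We divide the other sets into classes. To each class we attach a leader, a base $V$, a set $W$, a point $z$ and a vector $p$. Every member will contain the leader and $V$, and lie in $V\cup W$.

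For $a\in X$, class $a$ consists of the sets with $\min(S\cap X)=a$. Its leader is $a$, $V=\emptyset$, and $W=J\setminus\{j\in X\mid j<a\}$. The point $z$ has the single non-zero component $z_a=-5^{-a}$. Let $p$ equal $\nabla q(z)$ on $W$ and $0$ elsewhere. The components of $M\xi$ are at most $\theta$ in absolute value. Hence $p_j\geq\eta5^{-a}-\theta>0$ for $j\in Y$, and $1/2\leq p_j\leq2$ for $j\in W\cap X$.

For $s\geq\ell+2$, class $(\ell,s)$ consists of the sets $S\subset Y$ with $\ell(S)=\ell$ and $\last(S)=y_s$. Its leader is $y_s$, $V=Y_\ell$, and $W=\{y_{\ell+2},\dots,y_s\}$. For a small $\beta>0$, let $z$ be supported on $V\cup\{y_s\}$, with the component $-\beta^{2N-\ell-s}$ at $y_s$ and with $\nabla q(z)=0$ on $V$. Then $z=\xi^\ell+O(\beta)$. Let $p$ equal $\nabla q(z)$ on $W$, $1$ at $y_{\ell+1}$, and $0$ elsewhere. By (I), $z$ is positive on $V$, and $p$ is positive on $W$ and bounded away from $0$ there.

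For small $\beta$, we claim that
\begin{align}\label{eq:coarse}
p\cdot z'>p\cdot z
\end{align}
whenever $z'$ is some $\xi^{\ell'}$ or the point of another class. The first case is clear from $p\cdot\xi^{\ell'}\geq0>p\cdot z$.

For class $a$, we have $p\cdot z\leq-5^{-a}/2$. The product $p\cdot z'$ is $0$ for a class $a'<a$, at least $-2\cdot5^{-a-1}$ for a class $a'>a$, and at least $-O(\beta)$ for a class $(\ell',s')$.

For class $(\ell,s)$, the product $p\cdot z$ is negative and of exact order $\beta^{2N-\ell-s}$. The product $p\cdot z'$ is $0$ for a class $a'$. For a class $(\ell',s')$ with $\ell'>\ell$, it is positive because of the component at $y_{\ell+1}$. For $\ell'\leq\ell$, it is $0$ if $s'>s$, and otherwise it is $O(\beta^{2N-\ell'-s'})$, which is of smaller order. This proves (\ref{eq:coarse}), and we fix $\beta$.

(III) {\it Separation inside a class.} Take the data of Lemma \ref{lem:data}, and let $S$ belong to a class with leader $a$. We use (\ref{eq:afr}) only inside the class, so we may set $g^S$ to zero outside $W$. Multiplying all $F_S$ and $g^S$ by one small positive number, we may also assume that $p-g^S$ is positive on $W$ and satisfies (\ref{eq:coarse}) in place of $p$.

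Let $d^S$ be supported on $S\cap W$, with $d^S_j=u^S_j$ for $j\neq a$ in this set, and with $d^S_a$ determined by $p\cdot d^S=F_S$. For a small $\delta>0$, let $x^S$ equal $z+\delta d^S$ outside $V$, and determine its components on $V$ by $\nabla q(x^S)=0$ on $V$. Then $x^S$ is negative at the leader, positive on $V$, and has the signs of $u^S$ elsewhere. By (A1) and (A2), these are the signs of the table.

Let $p^S$ equal $\nabla q(x^S)$ on $S$ and $p-g^S$ outside $S$. Then $p^S=p-g^S+O(\delta)$. It vanishes on $V$, and it is non-negative for small $\delta$. For $T$ outside the class, (\ref{eq:sep}) follows from (\ref{eq:coarse}). For $T\neq S$ in the class,
\[
p^S\cdot(x^T-x^S)=\delta\,\big(F_T-F_S-g^S\cdot u^T+O(\delta)\big),
\]
which is positive by (\ref{eq:afr}).\epf

For a family $\mathcal S$ of subsets of $J$, define the polyhedron
\begin{align}\label{eq:Pi}
\Pi=\{x\mid p^S\cdot x\geq p^S\cdot x^S\ \mbox{ for all }S\in\mathcal S\setminus\{Y_0,\dots,Y_L\}\}.
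\end{align}
It contains every $x^T$. Since $x^\emptyset=0$, (\ref{eq:sep}) gives $p^S\cdot x^S<0$, so every $x\geq0$ satisfies the inequalities strictly. If $S\in\mathcal S$ and $x\in\Pi$ is supported on $S$, then $\nabla q(x^S)\cdot(x-x^S)\geq0$. Hence $x^S$ is the minimizer of $q$ among these $x$.

\subsection{From the Euclidean space to a channel}
For affinely independent points $Z^1,\dots,Z^m$, the function
\[
f(\lambda)=\sum_i\lambda_i\|Z^i\|^2-\Big\|\sum_i\lambda_iZ^i\Big\|^2
\]
is strictly concave on $\sum_i\lambda_i=1$. Its maximizer among the vectors supported on $S$ is the barycentric coordinate of the Euclidean equidistant point of $S$.

\begin{lemma}\label{lem:channel}
Let $h_1,\dots,h_r$ be affine functions of $\lambda$ that are positive at the unit vectors $e_1,\dots,e_m$. Let $\mu^S$ maximize $f$ among the $\lambda$ supported on $S$ with $\sum_i\lambda_i=1$ and $h_1,\dots,h_r\geq0$. Then there are $m\times(m+r+1)$ channels for which $\lambda^S$ is arbitrarily close to $\mu^S$ for all $S$ at once.
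\end{lemma}
\pf Move the points isometrically into the hyperplane of $\mathbb R^m$ with coordinate sum zero. This does not change $f$. Put $h_0=\kappa-h_1-\dots-h_r$, with $\kappa$ so large that $h_0$ is positive at all $e_i$ and all $\mu^S$. For small $\rho>0$, the rows
\[
P^i=\Big(\frac{1-\kappa\rho^3}{m}\,(\mathbf 1+\rho Z^i),\ \rho^3h_0(e_i),\ \dots,\ \rho^3h_r(e_i)\Big)
\]
are positive probability vectors in general position. On a fixed bounded set and for small $\rho$, the condition $\lambda\Phi\geq0$ is equivalent to $h_0,\dots,h_r\geq0$.

Terms of $H(\lambda\Phi)$ that are affine in $\lambda$ cancel in $I$, including those with the factor $\log\rho$. Taylor's formula therefore gives
\[
I(\lambda)=\frac{\rho^2}{2m}f(\lambda)+O(\rho^3),
\]
uniformly on bounded subsets of $\{h_0,\dots,h_r\geq0\}$. Take a small sphere around $\mu^S$. At its feasible points supported on $S$, the function $f$ is below $f(\mu^S)$ by a positive margin. So $I$ is below $I(\mu^S)$ there for small $\rho$. By concavity, $\lambda^S$ lies inside the sphere.\epf

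\subsection{Placement of points}
Let $m=2N$. We call $N+1,\dots,2N$ the {\it anchors}. For $S\subset J$, let $\widehat S$ be $S$ together with all anchors. We need a placement in which the order of the negative components carries no information, and neither does a question that omits an anchor.

In $\mathbb R^{N-1}\oplus\mathbb R^N$, let $A^1,\dots,A^N$ be unit vectors in the first summand that form a regular simplex centered at the origin. Let $v^1,\dots,v^N$ be vectors in the second summand with Gram matrix $M$. For $\sigma\in(0,1)^N$, $b\in\mathbb R^N$ and small $\varepsilon\geq0$, define the affinely independent points
\begin{align}\label{eq:points}
Z^j=c_jA^j+\sigma_jv^j,\qquad Z^{N+j}=A^j,\qquad c_j=\sqrt{1-\sigma_j^2+2\varepsilon\sigma_jb_j},\qquad j\in J.
\end{align}

\begin{lemma}\label{lem:anchor}
Let $\varepsilon=0$, and let $T\subset[m]$ be non-empty and omit an anchor. The barycentric coordinate of the Euclidean equidistant point of $T$ is positive on $T\cap J$. For almost all $\sigma$, it has no zero component on $T$, and its negative components are distinct.
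\end{lemma}
\pf The points of $T$ are linearly independent unit vectors. So their equidistant point $Q$ is non-zero, and $Q'=Q/\|Q\|^2$ has inner product $1$ with each of them. The barycentric coordinate is a positive multiple of the coefficient vector of $Q'$ in these points.

Call $j$ {\it double} if $j,N+j\in T$. Replace $Z^j$ by $v^j$ for each double $j$. This gives a basis of the same span, consisting of unit vectors with pairwise non-positive inner products. Its Gram matrix is $\mathrm{Id}-E$ with $E\geq0$. As it is positive definite, its inverse is $\mathrm{Id}+E+E^2+\cdots$. The inner product of $Q'$ with a basis vector is $(1-c_j)/\sigma_j>0$ for $v^j$, and $1$ for the others. Hence all coefficients of $Q'$ in this basis are positive.

For a double $j$, let $w_j>0$ and $\alpha_j\geq1$ be the coefficients of $v^j$ and $A^j$. In terms of the original points, $Z^j$ has the coefficient $w_j/\sigma_j>0$, and $A^j$ has the coefficient
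\[
\varphi_j(\sigma)=\alpha_j-c_jw_j/\sigma_j.
\]
Only these can be non-positive. If $T\cap J=\{j\}$, then $w_j=(1-c_j)/\sigma_j$ and $\varphi_j=\alpha_j-c_j/(1+c_j)>0$. Otherwise let $\sigma_j\to0$ with the other $\sigma_i$ fixed. The matrix $E$ does not change, and the term $E$ of the series keeps $w_j$ bounded away from $0$. So $\varphi_j\to-\infty$, while the other $\varphi_i$ stay bounded. Thus the analytic functions $\varphi_j$ and $\varphi_j-\varphi_i$, $i\neq j$, are not identically zero, and they vanish only on a null set.\epf

\begin{theorem}\label{th:real}
For each $N\geq2$, one can fix an answer for every set that omits an anchor, so that the following holds. Take any admissible table, any family $\mathcal S$ containing $Y$ and all $Y\cup\{j\}$, and any $n\geq2N+1+|\mathcal S|$. Then there is a $2N\times n$ channel with these properties.
\begin{itemize}
\item[(1)] Every set that omits an anchor has its fixed answer.
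\item[(2)] For $S\in\mathcal S$, the vector $\lambda^{\widehat S}$ is negative on the set $\Neg(S)$ of the table and positive on the rest of $\widehat S$. Of two negative components, the one with the larger index is more negative.
\item[(3)] $S^\ast=\widehat Y$, and $Q^T=Q^\ast$ only for $T=\widehat Y$.
\end{itemize}
\end{theorem}
\pf There are finitely many admissible tables with their sequences. Apply Lemma \ref{lem:poly} to each of them, and let $\Lambda$ exceed all ratios $|x^S_i/x^S_j|$, $i,j\in S$, that occur. Fix $\sigma$ with $\sigma_{j+1}<\sigma_j/\Lambda$ for all $j<N$, outside the null sets of Lemma \ref{lem:anchor}. For a set that omits an anchor, the fixed answer consists of the Euclidean signs and order at $\varepsilon=0$, and the statement that the set is not optimal.

Now take the given table, with its vector $b$ in (\ref{eq:points}) and with $\varepsilon>0$. Put $x_j=\sigma_j\lambda_j/\varepsilon$ for $j\in J$. Then
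\begin{align}\label{eq:f}
f(\lambda)=1-2\varepsilon^2q(x)-\Big\|\sum_{j\in J}(\lambda_{N+j}+c_j\lambda_j)A^j\Big\|^2.
\end{align}
The condition $x\in\Pi$ of (\ref{eq:Pi}) is given by at most $|\mathcal S|$ affine functions of $\lambda$. They are positive at the unit vectors, because $x\geq0$ there. We add copies of the constant $1$ to obtain $r=n-2N-1$ functions, and consider the maximizers $\mu^T$ of Lemma \ref{lem:channel}.

Let $T$ omit an anchor. For small $\varepsilon$, the Euclidean equidistant point of $T$ has $x\geq0$ by Lemma \ref{lem:anchor}. So its barycentric coordinate is $\mu^T$, and it has the fixed signs and order.

Let $T=\widehat S$ with $S\in\mathcal S$. For every $x$, exactly one choice of the anchor components with $\sum_i\lambda_i=1$ makes the last term of (\ref{eq:f}) zero. Hence $\mu^T_j=\varepsilon x^S_j/\sigma_j$ for $j\in J$, and the anchor components tend to $1/N$ as $\varepsilon\to0$. By the choice of $\Lambda$, the absolute values $|\mu^T_j|$ increase strictly with $j\in S$.

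All these inequalities are strict. We fix a small $\varepsilon$, and Lemma \ref{lem:channel} gives a channel that satisfies them. In this channel $\lambda^{\widehat Y}$ is positive on $\widehat Y$ by (A2). For $j\in X$, we have $\gamma^{\widehat Y}_j<0$ by (A1) and Lemma \ref{lem:sign}. This proves (3), and also the part of (1) about optimality.\epf

\section{Lower bound on the number of projections}
\begin{theorem}\label{th:main}
Let $m=2N$ and $k\geq2$, and put
\[
\tau(N,k)=\Big(\Big\lfloor\frac{N^{1-1/k}}8\Big\rfloor-1\Big)\Big\lfloor\frac N{4k}\Big\rfloor.
\]
\begin{itemize}
\item[(1)] Let $n=2^N+m+1$. A projection search that is correct on all $k$-negative $m\times n$ channels uses at least $\tau(N,k)$ projections on one of them. For fixed $k$, this is $\Omega(m^{2-1/k})$.
\item[(2)] A projection search that is correct on all $m\times m^2$ channels uses at least $(1-o(1))\,m^2/(256\log_2m)$ projections on one of them.
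\end{itemize}
\end{theorem}
\pf We may assume $\tau=\tau(N,k)=(R-1)B>0$. Run the search for at most $\tau$ questions. Give a set that omits an anchor its fixed answer. For a set $\widehat S$, take $\Neg(S)$ from the adversary of section \ref{sec:adv}, order it by index as in Theorem \ref{th:real}, declare the other components on $\widehat S$ positive, and say that the set is not optimal.

By Lemma \ref{lem:adv}, two admissible tables with different sets $Y$ agree with these answers, and neither $\widehat Y$ was asked. Apply Theorem \ref{th:real} to both tables, with a family $\mathcal S$ that includes the questions. We obtain two channels that give exactly these answers and have different optimal supports. So a search that is correct on both has not stopped.

For (1), let $\mathcal S$ consist of all subsets of $J$. No anchor is negative in any $\widehat S$, so every reachable set has the form $\widehat S$. Hence both channels are $k$-negative.

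For (2), let $\mathcal S$ consist of the questions, $Y$, and the sets $Y\cup\{j\}$. Then $|\mathcal S|\leq N^2/64+N+1$, so $n=m^2$ is allowed. With $k=\lceil\log_2N\rceil$ we have $N^{1-1/k}\geq N/2$, which gives the stated bound.\epf

\subsection{Comparison of computational complexity}
For $k$-negative channels with $n$ arbitrary, the worst-case number of sets asked by the best projection search is bounded as follows.
\begin{center}
\begin{tabular}{l|c|c}
\hline
 & lower bound & upper bound\\
\hline
$k=1$ (situation 1) & -- & $m-1$ \cite{nws}\\
$k=2$ & $\Omega(m^{3/2})$ & $O(m^2)$\\
fixed $k\geq3$ & $\Omega(m^{2-1/k})$ & $O(m^k)$\\
no restriction & $\Omega(m^2/\log m)$ & $2^m$ (all subsets)\\
\hline
\end{tabular}
\end{center}

\subsection{Comparison with the smallest enclosing circle}
In \cite{nws}, each theorem on channels is obtained from a Euclidean counterpart. Theorem \ref{th:upper} holds in both geometries, because (\ref{eq:id}) remains true with $f$ and the squared distance. The tables of signs, however, are far richer for channels.

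\begin{theorem}
For $m=2N\geq4$ and $n$ arbitrary, channels have at least $2^{2^{N-1}-1}$ different tables of signs without zero components. Placements of $m$ points in general position in the Euclidean space have only $2^{O(m^3)}$.
\end{theorem}
\pf Take $Y=\emptyset$. In a set that does not contain $1$, let all elements be negative. In a set $S\ni1$, let $1$ be negative, and let the sign of each $j\geq2$ be an arbitrary function of $S\cap\{2,\dots,j-1\}$. The least index on which a family disagrees is a splitter, so all these tables are admissible. They have $2^{N-1}-1$ free signs, and Theorem \ref{th:real} realizes them.

In the Euclidean space we argue as in \cite{fgks}. By Cramer's rule, each of the at most $m2^m$ signs is the sign of a polynomial of degree at most $m$ in the $\binom m2$ squared distances. By Warren's theorem \cite{war}, $s\geq v$ polynomials of degree at most $d$ in $v$ variables have at most $(4eds/v)^v$ patterns of non-zero signs.\epf

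\section{Conclusion}
For deterministic searches guided by the signs and the order of negative barycentric components, the linear cost of situation 1 is lost as soon as two components may be negative. The cost stays polynomial for any fixed number of negative components. No correction of the rule ``remove the most negative component'' that uses only this information and a test of optimality can be exact with $o(m^2/\log m)$ projections. The lower bounds do not apply to randomized searches, to searches that use numerical values or obtain all violated Kuhn-Tucker inequalities for free, or to the approximation of the capacity.

\section{Future works}
\begin{itemize}
\item[(1)] Close the gap between $m^{3/2}$ and $m^2$ for $2$-negative channels.
\item[(2)] Decide whether Theorem \ref{th:main}(1) holds with polynomially many outputs, or for the smallest enclosing circle.
\item[(3)] Decide whether a randomized search can solve $k$-negative channels with a nearly linear number of projections.
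\end{itemize}

\begin{thebibliography}{99}
\bibitem{afr} S. N. Afriat, ``The construction of utility functions from expenditure data,'' Int. Econ. Rev., vol. 8, 1967.
\bibitem{ari} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' IEEE Trans. Inf. Theory, vol. 18, 1972.
\bibitem{bdm} J. Balig\'acs, Y. Disser and N. Mosis, ``Finding the sink of an acyclic unique sink orientation takes superpolynomial time,'' arXiv:2612.37748, 2026.
\bibitem{bfhs} E. Batziou, J. Fearnley, A. Hollender and R. Savani, ``Finding the sink takes more time: An almost cubic lower bound for finding the sink of a USO,'' arXiv:2612.31706, 2026.
\bibitem{bw} M. Borzechowski and S. Weber, ``On degeneracy in the P-matroid oriented matroid complementarity problem,'' arXiv:2302.14585, 2023.
\bibitem{es} P. Erd\H{o}s and J. L. Selfridge, ``On a combinatorial game,'' J. Combin. Theory Ser. A, vol. 14, 1973.
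\bibitem{fgks} J. Foniok, B. G\"artner, L. Klaus and M. Sprecher, ``Counting unique-sink orientations,'' arXiv:1012.1573, 2010.
\bibitem{gal} R. G. Gallager, Information Theory and Reliable Communication, Wiley, 1968.
\bibitem{gmrs} B. G\"artner, J. Matou\v{s}ek, L. R\"ust and P. \v{S}kovro\v{n}, ``Violator spaces: Structure and algorithms,'' arXiv:cs/0606087, 2006.
\bibitem{mur} S. Muroga, ``On the capacity of a discrete channel. I,'' J. Phys. Soc. Japan, vol. 8, 1953.
\bibitem{nws} K. Nakagawa, K. Watabe and T. Sabu, ``On the search algorithm for the output distribution that achieves the channel capacity,'' arXiv:1601.01394, 2016.
\bibitem{ss} I. Schurr and T. Szab\'o, ``Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes,'' Discrete Comput. Geom., vol. 31, 2004.
\bibitem{spe} J. Spencer, ``Tur\'an's theorem for $k$-graphs,'' Discrete Math., vol. 2, 1972.
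\bibitem{sw} T. Szab\'o and E. Welzl, ``Unique sink orientations of cubes,'' Proc. 42nd IEEE FOCS, 2001.
\bibitem{war} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' Trans. Amer. Math. Soc., vol. 133, 1968.
\bibitem{ww} S. Weber and J. Widmer, ``Realizability makes a difference: A complexity gap for sink-finding in USOs,'' arXiv:2207.05985, 2022.
\end{thebibliography}
\end{document}
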